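# A Direct Proof of the Equivariant Extension Theorem for Group Affine Systems on Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahony and Trumpf showed that a kinematic system on a Lie group can always be made equivariant by adding inputs. They also showed that a group affine system needs only finitely many additional inputs, all left invariant, and remains group affine. This paper proves the second theorem by one substitution in the group affine identity, followed by the choice of a vector space complement. The proof needs no auxiliary lemma and holds for any finite dimensional Lie group and for input spaces of any dimension. We also show that the Type 0, I, II decomposition stated by the same authors for invariant systems needs an additional hypothesis, and we give a corrected version.

## 1 Introduction

Control theory on Lie groups goes back to [Bro72] and [JS72], where the systems are built from invariant vector fields. Invariance later became a design principle for observers, cf. [BMR08, MHP08]. Barrau and Bonnabel [BB17] found that the estimation error evolves independently of the state for the larger class of *group affine* systems.

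Mahony and Trumpf [MT20] placed these classes in a common framework. They embed any kinematic system in an equivariant one [MT20, Theorem 4.5], a construction that also works on homogeneous spaces, cf. [MHT20, MGH22]. Their structure theory culminates in a description of this extension for group affine systems [MT20, Theorem 6.3], which we call the *extension theorem*. Its proof draws on the embedding theorem, on a lift of the system to the Lie algebra, on the transformation law of that lift, and on results about invariant systems. We know of no other proof in the literature.

The underlying fact is that a group affine vector field differs from each of its right translates by a left invariant field. This fact is not new. In lifted form it is [MT20, Equation (18)]. Its mirror image follows from the work of Welde and van Goor on weak invariance [WG26, Remark 1 and Corollary 1], cf. also [WLG26]. Infinitesimal versions are classical in Poisson geometry, cf. [Wei90] and [MX00, Section 2], and in the theory of linear systems on Lie groups, cf. [AT99, Jou10].

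In this paper we use the observation that the group affine identity is already a formula for the right translates. There are two results:

- We prove the extension theorem at full strength directly from the definitions, and obtain a formula for the extended input space (Theorem 5.2).
- We give a counterexample to the decomposition theorem for invariant systems as stated in [MT20, Theorem 5.13], and prove the decomposition under a necessary and sufficient condition (Example 6.2 and Theorem 6.3).

Sections 2 and 3 fix notation. Section 4 reproves the embedding theorem for completeness. The argument there is a condensed form of the original, and we claim no new idea for it. The simplification is in Section 5, where the main proof uses only definitions from the earlier sections. Invariant systems come afterwards, in Section 6, since they are no longer needed as preparation. Section 7 reads off the error kinematics of the Equivariant Filter. All references to [MT20] are to the arXiv version.

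## 2 Preliminaries

Let $\mathbf G$ be a Lie group of dimension $n$ with identity $I$, and let $\mathfrak g=T_I\mathbf G$. We do not assume that $\mathbf G$ is connected or that it is a matrix group.

For a tangent vector $\eta$ and $A\in\mathbf G$, write $A\eta$ and $\eta A$ for the images of $\eta$ under the differentials of left and right multiplication by $A$. These products are linear in $\eta$, and by the chain rule they are associative:
$$A(B\eta)=(AB)\eta,\qquad (A\eta)B=A(\eta B),\qquad (\eta A)B=\eta(AB).$$
On a matrix group they are the usual matrix products. We write $\operatorname{Ad}_A\Lambda=A\Lambda A^{-1}$ for $\Lambda\in\mathfrak g$.

The space of smooth vector fields on $\mathbf G$ is denoted $\mathfrak X(\mathbf G)$. Each $\Lambda\in\mathfrak g$ gives a left invariant field $\Lambda^L(X):=X\Lambda$ and a right invariant field $\Lambda^R(X):=\Lambda X$. These fields form $n$-dimensional subspaces $\mathfrak L$ and $\mathfrak R$ of $\mathfrak X(\mathbf G)$, respectively.

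The *right translate* of $v\in\mathfrak X(\mathbf G)$ by $A\in\mathbf G$ is the smooth vector field
$$v^A(X):=v(XA^{-1})A. \tag{1}$$
It is written $\mathrm d_\star R_Av$ in [MT20]. It depends linearly on $v$, and $v^I=v$.

## 3 Problem formulation

A *kinematic system* in the sense of [MT20] is an injective linear map $v\mapsto F_v$ from a real vector space $\mathbb V$ of inputs into $\mathfrak X(\mathbf G)$. We identify $v$ with $F_v$. A system is then a subspace $\mathbb V\subset\mathfrak X(\mathbf G)$, possibly of infinite dimension, and its trajectories solve
$$\dot X=v_t(X),\qquad v_t\in\mathbb V. \tag{2}$$

**Definition 3.1. (Type 0, Type I and Type II)** A subspace $W$ of a system is of *Type I* if $W\subset\mathfrak L$, of *Type II* if $W\subset\mathfrak R$, and of *Type 0* if both inclusions hold.

The Type I and Type II conditions in [MT20, Definition 5.10] read $X^{-1}w(X)=w(I)$ and $X^{-1}w(X)=\operatorname{Ad}_{X^{-1}}w(I)$. Multiplying them on the left by $X$ gives Definition 3.1.

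**Definition 3.2. (Equivariant Input Extension)** [MT20] The *equivariant input extension* of a system $\mathbb V$ is the system
$$V:=\operatorname{span}\{v^A\mid v\in\mathbb V,\ A\in\mathbf G\}.$$

Taking $A=I$ shows that $\mathbb V\subset V$, so every trajectory of $\mathbb V$ is a trajectory of $V$. The problem is to describe $V$.

## 4 Equivariant Systems

In this section we check that the extension is equivariant.

**Definition 4.1. (Equivariant System)** A system $W$ is *equivariant* if there is a right action $\psi$ of $\mathbf G$ on $W$ with
$$w(X)A=\psi_A(w)(XA) \tag{3}$$
for all $w\in W$ and $A,X\in\mathbf G$.

**Theorem 4.2.** [MT20, Theorem 4.5] *The extension $V$ of any kinematic system $\mathbb V$ is equivariant. Each of its elements is a finite sum $\sum_i\psi_{A_i}(v_i)$ with $A_i\in\mathbf G$ and $v_i\in\mathbb V$.*

*Proof.* Put $\psi_A(w):=w^A$. Then (3) is (1) evaluated at $XA$, and
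$$(w^A)^B(X)=w(XB^{-1}A^{-1})AB=w^{AB}(X).$$
Thus $\psi$ is a linear right action on $\mathfrak X(\mathbf G)$. It permutes the generators $v^A$ of $V$ and therefore restricts to $V$. Any linear combination of the generators has the stated form, because $\alpha\,v^A=\psi_A(\alpha v)$ for $\alpha\in\mathbb R$. $\square$

In particular, a system that is closed under right translation equals its own extension and is equivariant.

## 5 Group Affine Systems

We now prove the extension theorem.

**Definition 5.1. (Group Affine System)** [BB17] A system is *group affine* if each of its elements $v$ satisfies
$$v(XY)=v(X)Y+Xv(Y)-Xv(I)Y \tag{4}$$
for all $X,Y\in\mathbf G$.

For a system $\mathbb V$, put
$$c_v(A):=v(A^{-1})A-v(I)\in\mathfrak g,\qquad \mathfrak a:=\operatorname{span}\{c_v(A)\mid v\in\mathbb V,\ A\in\mathbf G\},$$
and write $\mathfrak a^L:=\{\Lambda^L\mid\Lambda\in\mathfrak a\}\subset\mathfrak L$.

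**Theorem 5.2.** (cf. [MT20, Theorem 6.3]) *Let $\mathbb V$ be a group affine system on $\mathbf G$. Its equivariant input extension is $V=\mathbb V+\mathfrak a^L$. There is a Type I subspace $V^I_\perp\subset V$ of dimension at most $n$ such that $V=\mathbb V\oplus V^I_\perp$, and $V$ is group affine.*

*Proof.* Let $v\in\mathbb V$. Put $Y=A^{-1}$ in (4) and multiply on the right by $A$ to obtain
$$v^A(X)=v(X)+X\,c_v(A). \tag{5}$$
Hence $v^A\in\mathbb V+\mathfrak a^L$ and $c_v(A)^L=v^A-v\in V$, so $V=\mathbb V+\mathfrak a^L$. Take for $V^I_\perp$ any complement of $\mathbb V\cap\mathfrak a^L$ in $\mathfrak a^L$, a space of dimension at most $n$.

Every $\Lambda^L$ satisfies (4), since $XY\Lambda=X\Lambda Y+XY\Lambda-X\Lambda Y$. As (4) is linear in $v$, it holds on $\mathbb V+\mathfrak a^L$. $\square$

**Remark 5.3.** The choice of a complement and the final appeal to linearity are as in [MT20]. The saving is in the route to $V=\mathbb V+\mathfrak a^L$.

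The original proof first establishes equivariance of $V$ (Lemma 2.1, Lemma 4.2 and Theorem 4.5 there) and the transformation law of the lift (Lemma 4.6). It rewrites (4) in terms of the lift, conjugates, and applies that law to show that the differences $\psi_{B^{-1}}(v)-v$ have constant lift. It then returns to vector fields through Corollary 5.11. A proof based on [WG26] would instead pass through weak invariance and the splitting of a group affine field into a group linear and a left invariant part [GM21, Theorem 4.3], and would then exchange left and right.

The substitution that gives (5) replaces either route. It does not even use that right translation is a group action.

**Example 5.4.** On the additive group $\mathbb R^n$, let $\mathbb V$ be spanned by $v(x)=Mx$ for a matrix $M$. This system is group affine and $c_v(a)=-Ma$, so $\mathfrak a=\operatorname{im}M$. Since $\mathbb V$ contains no nonzero constant field, $\dim V^I_\perp=\operatorname{rank}M$. The bound $n$ is therefore attained.

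The space $\mathfrak a$ can also be found by differentiation when the group is connected. Let $D_v\colon\mathfrak g\to\mathfrak g$ be the differential of $c_v$ at $I$.

**Corollary 5.5.** *Let $\mathbb V$ be group affine. Then $\mathfrak a$ is $\operatorname{Ad}$-invariant. If $\mathbf G$ is connected, $\mathfrak a$ is the smallest $\operatorname{Ad}$-invariant subspace of $\mathfrak g$ that contains $\operatorname{im}D_v$ for every $v\in\mathbb V$.*

*Proof.* We use the cocycle identity $v^{AB}-v=(v^A-v)^B+(v^B-v)$, cf. [WLG26, Lemma 1]. Evaluating it at $I$ with (1) and (5) gives
$$c_v(AB)=\operatorname{Ad}_{B^{-1}}c_v(A)+c_v(B). \tag{6}$$
So $\mathfrak a$ is $\operatorname{Ad}$-invariant. It contains $\operatorname{im}D_v$ because the smooth map $c_v$ takes values in $\mathfrak a$.

Let $\mathfrak b$ be another $\operatorname{Ad}$-invariant subspace containing every $\operatorname{im}D_v$. Differentiate (6) with respect to $A$ at $I$. This shows that the differential of $c_v$ at $B$ sends $\Lambda B$ to $\operatorname{Ad}_{B^{-1}}D_v\Lambda\in\mathfrak b$. Thus $c_v$ is locally constant modulo $\mathfrak b$. Since $c_v(I)=0$, connectedness gives $\mathfrak a\subset\mathfrak b$. $\square$

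## 6 Invariant Systems

In this section we compute the translates of invariant systems and examine the decomposition of their input spaces.

**Definition 6.1. (Invariant System)** [MT20] A system $\mathbb V$ is *invariant* if $\mathbb V\subset\mathfrak L+\mathfrak R$.

Every $\Gamma^R$ satisfies (4), since $\Gamma XY=\Gamma XY+X\Gamma Y-X\Gamma Y$. So does every $\Lambda^L$, and hence invariant systems are group affine. By (1), their translates are
$$(\Lambda^L+\Gamma^R)^A=(\operatorname{Ad}_{A^{-1}}\Lambda)^L+\Gamma^R. \tag{7}$$
It follows that if $\mathbb V$ lies in $\mathfrak L$, in $\mathfrak R$ or in $\mathfrak L+\mathfrak R$, then so does its extension.

Theorem 5.13 of [MT20] asserts that every invariant system has a decomposition
$$\mathbb V=V^0\oplus V^I_\perp\oplus V^{II}_\perp \tag{8}$$
into subspaces of Type 0, I and II. The proof infers from $\mathbb V\subset\mathfrak L+\mathfrak R$ that
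$$\mathbb V=(\mathbb V\cap\mathfrak L)+(\mathbb V\cap\mathfrak R). \tag{9}$$
Both (8) and (9) can fail, even for an equivariant system.

**Example 6.2.** Let $E_{ij}$ be the $3\times3$ matrix units, and let $\mathbf G$ be the Heisenberg group of matrices $X=I+X_{12}E_{12}+X_{23}E_{23}+X_{13}E_{13}$. Define
$$v(X):=E_{12}X-XE_{12}=X_{23}E_{13},\qquad z(X):=XE_{13}=E_{13}X=E_{13}.$$
The system $\mathbb V=\operatorname{span}\{v,z\}$ is invariant and two dimensional. It is equivariant because $v^A=v-A_{23}z$ and $z^A=z$.

The field $\alpha v+\beta z$ has the value $\beta E_{13}$ at $I$. If it is left or right invariant, it is determined by this value and so equals $\beta z$. Every subspace of $\mathbb V$ of Type 0, I or II therefore lies in $\mathbb Rz$, and (8) is impossible.

The following is a corrected statement.

**Theorem 6.3.** *Let $\mathbb V$ be an invariant system. Then $\dim\mathbb V\le 2n$ and the following hold.*

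1. *$\mathbb V$ has a decomposition (8) if and only if it satisfies (9).*
2. *The larger system $\mathbb V+\mathfrak L$ is invariant and equivariant and has such a decomposition.*
3. *If $\mathbf G$ is compact and $\mathbb V$ is equivariant, then $\mathbb V$ has such a decomposition.*

*Proof.* The dimension bound follows from $\mathbb V\subset\mathfrak L+\mathfrak R$.

1. By Definition 3.1, (8) implies (9). Given (9), the argument of [MT20] applies. Put $V^0=\mathbb V\cap\mathfrak L\cap\mathfrak R$, and choose complements $V^I_\perp$ and $V^{II}_\perp$ of $V^0$ in $\mathbb V\cap\mathfrak L$ and $\mathbb V\cap\mathfrak R$. The three spaces span $\mathbb V$. Their sum is direct because $V^{II}_\perp\cap\mathfrak L=V^{II}_\perp\cap V^0=\{0\}$.

2. The space $\mathbb V+\mathfrak L$ lies in $\mathfrak L+\mathfrak R$. Whenever it contains $\Lambda^L+\Gamma^R$, it contains both summands, so it satisfies (9). By (7) it is closed under right translation.

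3. Equation (3) forces $\psi_A(v)=v^A$, so $\mathbb V$ contains all translates of each $v\in\mathbb V$. These depend continuously on $A$ by (7). Their average $\bar v:=\int_{\mathbf G}v^A\,\mathrm dA$ for the normalised Haar measure lies in $\mathbb V$ and is fixed by all right translations. Hence $\bar v(X)=\bar v^X(X)=\bar v(I)X$, that is, $\bar v\in\mathfrak R$. By (7), $v-\bar v=\int_{\mathbf G}(v-v^A)\,\mathrm dA\in\mathfrak L$. This proves (9). $\square$

## 7 Equivariant Filter (EqF)

The filter of [MT20] is obtained by linearising the error kinematics of an observer
$$\tfrac{\mathrm d}{\mathrm dt}\hat X=v_t(\hat X)+\Delta_t\hat X,\qquad\Delta_t\in\mathfrak g,$$
for the system (2). These kinematics can also be derived without the lift. Let $E=X\hat X^{-1}$ and suppress the time index. The product rule and (1) give
$$\dot E=v(E\hat X)\hat X^{-1}-E\,v(\hat X)\hat X^{-1}-E\Delta=w(E)-E\,w(I)-E\Delta,$$
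where $w:=v^{\hat X^{-1}}\in V$. This is the error equation of [MT20, Section 7], valid for every kinematic system. Together with (5) it gives the following known characterisation.

**Corollary 7.1.** (cf. [BB17]) *The term $w(E)-E\,w(I)$ is independent of $\hat X$ for all $v\in\mathbb V$ and $E\in\mathbf G$ if and only if $\mathbb V$ is group affine.*

*Proof.* At $\hat X=I$ the term equals $v(E)-E\,v(I)$. Independence of $\hat X$ therefore means that
$$v^A(E)-v(E)=E\,\bigl(v^A(I)-v(I)\bigr)=E\,c_v(A)$$
for all $A,E\in\mathbf G$. This is (5), which follows from (4) and gives back (4) on right multiplication by $A^{-1}$. $\square$

## 8 Conclusion

After one substitution, the group affine identity expresses each right translate of a vector field as that field plus an explicit left invariant one. The extension theorem of Mahony and Trumpf follows by taking spans, with no use of the lift or of equivariance. Their decomposition of invariant systems plays no part in the proof, and it holds exactly under condition (9).

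## References

[AT99] V. Ayala and J. Tirao. Linear control systems on Lie groups and controllability. *Proceedings of Symposia in Pure Mathematics*, 64:47–64, 1999.

[BB17] A. Barrau and S. Bonnabel. The invariant extended Kalman filter as a stable observer. *IEEE Transactions on Automatic Control*, 62(4):1797–1812, 2017.

[BMR08] S. Bonnabel, P. Martin and P. Rouchon. Symmetry-preserving observers. *IEEE Transactions on Automatic Control*, 53(11):2514–2526, 2008.

[Bro72] R. W. Brockett. System theory on group manifolds and coset spaces. *SIAM Journal on Control*, 10(2):265–284, 1972.

[GM21] P. van Goor and R. Mahony. Autonomous error and constructive observer design for group affine systems. *IEEE Conference on Decision and Control*, 4730–4737, 2021.

[Jou10] P. Jouan. Equivalence of control systems with linear systems on Lie groups and homogeneous spaces. *ESAIM: Control, Optimisation and Calculus of Variations*, 16(4):956–973, 2010.

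[JS72] V. Jurdjevic and H. J. Sussmann. Control systems on Lie groups. *Journal of Differential Equations*, 12:313–329, 1972.

[MGH22] R. Mahony, P. van Goor and T. Hamel. Observer design for nonlinear systems with equivariance. *Annual Review of Control, Robotics, and Autonomous Systems*, 5:221–252, 2022.

[MHP08] R. Mahony, T. Hamel and J.-M. Pflimlin. Nonlinear complementary filters on the special orthogonal group. *IEEE Transactions on Automatic Control*, 53(5):1203–1218, 2008.

[MHT20] R. Mahony, T. Hamel and J. Trumpf. Equivariant systems theory and observer design. arXiv:2006.08276, 2020.

[MT20] R. Mahony and J. Trumpf. Equivariant filter design for kinematic systems on Lie groups. arXiv:2004.00828, 2020.

[MX00] K. C. H. Mackenzie and P. Xu. Integration of Lie bialgebroids. *Topology*, 39:445–467, 2000. arXiv:dg-ga/9712012.

[Wei90] A. Weinstein. Affine Poisson structures. *International Journal of Mathematics*, 1:343–360, 1990.

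[WG26] J. Welde and P. van Goor. A weak notion of symmetry for dynamical systems. arXiv:2604.01914, 2026.

[WLG26] J. Welde, R. Link and P. van Goor. A weak notion of symmetry for control systems. arXiv:2609.34173, 2026.
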